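\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\gap}{\vspace{11pt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{{\cal V}}
\newcommand{\U}{{\cal U}}
\newcommand{\W}{{\cal W}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Semi-FTvN systems as limits of compositions of FTvN systems, with an application to Lipschitz networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A composition of FTvN systems is a semi-FTvN system, but need not be an FTvN system. We prove a converse: every semi-FTvN system $(\V,\W,\lambda)$ is a limit, uniformly on compact sets, of compositions of FTvN systems whose intermediate spaces all equal $\V\oplus\W$. When $\dim\V=\dim\W=n\geq 3$, the intermediate dimension $2n$ cannot be lowered in general, and the passage to a limit cannot be avoided. The same method shows that neural networks with sorting activations and weights of spectral norm one approximate, on compact sets, every map from $\R^n$ to $\R^m$ that is nonexpansive in the Euclidean norms. This answers a question of Anil, Lucas, and Grosse. Width $n+m+1$ suffices, and this width is the least possible when $n=m\geq 2$.
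\end{abstract}

\section{Introduction}\label{intro}

Our aim is to determine how semi-FTvN systems are built from FTvN systems.

Let $\V$ and $\W$ be real inner product spaces and consider a map $\lambda:\V\rightarrow\W$. The triple $(\V,\W,\lambda)$ is an {\it FTvN system} (Fan-Theobald-von Neumann system) \cite{gowda,gowda-jeong} if
\begin{equation}\label{ftvn}
\max\big\{\ip{c}{x}:\lambda(x)=\lambda(u)\big\}=\ip{\lambda(c)}{\lambda(u)}\quad(\forall\,c,u\in\V).
\end{equation}
The decreasing rearrangement of a vector, the eigenvalue map of a Euclidean Jordan algebra, and the singular value map all have this property. Gowda and Sossa \cite{gowda-sossa} call $(\V,\W,\lambda)$ a {\it semi-FTvN system} if it satisfies the weaker conditions
\begin{equation}\label{semi}
\|\lambda(x)\|=\|x\|\quad\mbox{and}\quad\ip{x}{y}\leq\ip{\lambda(x)}{\lambda(y)}\quad(\forall\,x,y\in\V).
\end{equation}
They say that $x$ and $y$ {\it strongly commute} when equality holds in the second condition. They show that this larger class contains the systems induced by complete hyperbolic polynomials \cite{bauschke}. They also observe that it is closed under composition, and give an example to show that the class of FTvN systems is not.

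This raises a structural question: which semi-FTvN systems can be obtained by composing FTvN systems? By a {\it chain} from $\V$ to $\W$ we mean a composition
\begin{equation}\label{chain}
\Lambda=\mu_k\circ\cdots\circ\mu_1,
\end{equation}
where each $(\U_{j-1},\U_j,\mu_j)$ is an FTvN system, $\U_0=\V$, and $\U_k=\W$. The {\it length} of the chain is $k$ and its {\it width} is $\max_j\dim\U_j$. Condition (\ref{ftvn}) is very restrictive, whereas every nonexpansive map between unit spheres extends, by positive homogeneity, to a map satisfying (\ref{semi}). Our main result says that chains nevertheless account for all semi-FTvN systems.

\begin{theorem}\label{main}
A triple $(\V,\W,\lambda)$ is a semi-FTvN system if and only if $\lambda$ can be approximated, uniformly on each compact subset of $\V$, by chains from $\V$ to $\W$. All intermediate spaces of these chains can be taken to be $\V\oplus\W$.
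\end{theorem}

In finite dimensions, the width is thus at most $\dim\V+\dim\W$, whatever the accuracy. Apart from the first and the last, every factor that we use is a {\it fold}: it replaces one coordinate, in some orthogonal coordinate system, by its absolute value. We complement the theorem as follows.

\begin{itemize}
\item {\it If $\dim\V=n<\infty$, accuracy $\varepsilon$ on the unit ball is reached with length $O(\varepsilon^{-n-4})$.}
\item {\it On a finite set of unit vectors, no two of which strongly commute, $\lambda$ agrees exactly with a chain.}
\item {\it For each $n\geq3$, there is a semi-FTvN system $(\R^n,\R^n,\lambda)$ that is not a limit of chains of width less than $2n$, nor a limit of chains of bounded length.}
\end{itemize}

The last statement comes from a proper cone whose only Lyapunov-like transformations are the multiples of the identity.

Chains also appear, under another name, in machine learning. To obtain neural networks with a guaranteed Lipschitz constant, Anil, Lucas, and Grosse \cite{anil} alternate norm-constrained affine maps with blockwise sorting (`GroupSort'), which is the map of an FTvN system. They prove that such networks approximate all real-valued $1$-Lipschitz functions on compact sets when the hidden layers carry the $\infty$-norm, and they ask whether this remains true under spectral norm constraints. The Euclidean problem is discussed further in \cite{neumayer}, and results for real-valued residual networks are given in \cite{murari}. We know of no earlier answer to the question. An affine version of our construction gives one, also for vector-valued maps:

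\begin{itemize}
\item {\it GroupSort networks of width $n+m+1$, with weights of spectral norm one, approximate every Euclidean nonexpansive map from a compact subset of $\R^n$ to $\R^m$. When $n=m\geq2$, no smaller width suffices.}
\end{itemize}

For minimal widths of networks without norm constraints, see \cite{hanin-sellke}.

We use two ideas from work on the Kneser-Poulsen conjecture. The first is the motion $(\cos t\,x,\sin t\,y)$, which joins a point configuration to a contracted copy in a larger space. It goes back to Alexander \cite{alexander}; see also \cite{bezdek-connelly}. Our observation is that, for unit vectors, this motion can be carried out one point at a time, and that each such step is a fold. The second is the `simplex with flaps' of Belk and Connelly \cite{belk-connelly}, see also \cite{cheng}, which shows that a continuous contraction between configurations in $\R^n$ may need $2n$ dimensions. Both of our lower bounds start from variants of it. We also mention Brehm's theorem \cite{brehm}, which extends a nonexpansive map on a finite set to a piecewise isometry, but does not factor the extension into folds of the whole space.

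The paper proceeds as follows. Section 2 introduces folds and the basic tool for moving points with them. In Section 3, we prove Theorem \ref{main}, the bound on the length, and the interpolation result. Section 4 deals with the semi-FTvN system induced by a proper cone and with the lower bounds for chains. The final section treats nonexpansive maps and networks.

\section{Folds}

All direct sums below are orthogonal. We recall from \cite{gowda-sossa}, Section 3, that the map of a semi-FTvN system is positively homogeneous and nonexpansive. We need only the following FTvN systems.

\begin{example}\label{isometry}
A linear isometry, not necessarily onto, defines an FTvN system: it is one-to-one and preserves inner products. In particular, this applies to $\iota:\V\rightarrow\V\oplus\W$, $\iota(x):=(x,0)$.
\end{example}

\begin{example}\label{partial norm}
Let $\U=\U'\oplus\U''$, let $w$ be a unit vector in $\U''$, and put
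$$\mu(u'+u''):=u'+\|u''\|\,w\quad(u'\in\U',\ u''\in\U'').$$
The maximum in (\ref{ftvn}) equals $\ip{c'}{u'}+\|c''\|\,\|u''\|$, so $\mu$ defines an FTvN system. We single out two cases.
\begin{itemize}
\item[$(a)$] When $\U''=\R\,w$, we call $\mu:\U\rightarrow\U$ a {\it fold}. It fixes the half-space $\{u:\ip{u}{w}\geq0\}$ and reflects the remaining points in $w^\perp$.
\item[$(b)$] Let $w$ be a unit vector in $\W$. Taking $\U=\V\oplus\W$ and $\U''=\V\oplus\R\,w$, we get an FTvN system $(\V\oplus\W,\W,\pi_w)$ with
$$\pi_w(x,y):=y-\ip{y}{w}w+\sqrt{\|x\|^2+\ip{y}{w}^2}\;w.$$
Note that $\pi_w(0,y)=y$ whenever $\ip{y}{w}\geq0$.
\end{itemize}
\end{example}

\begin{definition}
An affine fold of $\U$ is a map that fixes a half-space $\{u:\ip{u}{w}\geq\beta\}$, where $\|w\|=1$ and $\beta\in\R$, and reflects the remaining points in the bounding hyperplane.
\end{definition}

An affine fold preserves the distance between two points on the same closed side of its hyperplane. If two points lie on opposite sides, at distances $r$ and $r'$ from the hyperplane, their squared distance drops by $4rr'$. In particular, affine folds are nonexpansive.

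\begin{proposition}\label{moving}
Let $z_1,\ldots,z_M:[\alpha,\beta]\rightarrow\U$ be continuously differentiable curves. Suppose that, for some $\delta>0$,
\begin{equation}\label{approach}
\ip{z_a'(t)}{z_b(s)-z_a(t)}\geq0\quad\mbox{whenever }a\neq b\mbox{ and }|s-t|\leq\delta.
\end{equation}
Then there is a composition $\Phi$ of at most $M\lceil(\beta-\alpha)/\delta\rceil$ affine folds such that $\Phi(z_a(\alpha))=z_a(\beta)$ for all $a$. If the curves lie on the unit sphere, then $\Phi$ is a composition of folds.
\end{proposition}

\noindent{\it Note:} By uniform continuity, such a $\delta$ exists as soon as
\begin{equation}\label{strict approach}
\ip{z_a'(t)}{z_b(t)-z_a(t)}>0\quad\mbox{for all }a\neq b\mbox{ and }t\in[\alpha,\beta].
\end{equation}

\begin{proof}
Divide $[\alpha,\beta]$ into $\lceil(\beta-\alpha)/\delta\rceil$ intervals of length at most $\delta$, and let $[t_0,t_1]$ be one of them. We advance the points from time $t_0$ to time $t_1$, in the order $a=1,\ldots,M$. When it is the turn of $a$, every other point is at some $z_b(s)$ with $s\in\{t_0,t_1\}$. By (\ref{approach}), the function $t\mapsto\|z_a(t)-z_b(s)\|^2$ is nonincreasing on $[t_0,t_1]$. Hence
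\begin{equation}\label{closer}
\|z_a(t_1)-z_b(s)\|\leq\|z_a(t_0)-z_b(s)\|.
\end{equation}
If $z_a(t_0)=z_a(t_1)$, nothing needs to be done. Otherwise, fold along the perpendicular bisector of these two points, keeping the side of $z_a(t_1)$ fixed. This takes $z_a(t_0)$ to $z_a(t_1)$ and, by (\ref{closer}), fixes all the other points. Finally, the bisector of two unit vectors passes through the origin.
\end{proof}

\section{Approximation and interpolation by chains}

\subsection{Approximation}

We begin with a dichotomy.

\begin{proposition}\label{halfspace}
In a semi-FTvN system $(\V,\W,\lambda)$, either $\lambda$ is a linear isometry, or there is a unit vector $w\in\W$ with $\ip{\lambda(x)}{w}\geq0$ for all $x\in\V$.
\end{proposition}

\begin{proof}
Suppose $\lambda(-y)=-\lambda(y)$ for all $y$. Applying (\ref{semi}) to $y$ and $-y$, we see that $\lambda$ preserves inner products, and so it is linear. Otherwise, $\lambda(y)+\lambda(-y)\neq0$ for some $y$, and
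$$\ip{\lambda(x)}{\lambda(y)+\lambda(-y)}\geq\ip{x}{y}+\ip{x}{-y}=0\quad(\forall\,x\in\V).$$
We obtain $w$ by normalizing $\lambda(y)+\lambda(-y)$.
\end{proof}

\begin{theorem}\label{approximation}
Let $(\V,\W,\lambda)$ be a semi-FTvN system with $\lambda$ not linear, and let $w$ be as above. Let $S$ be a compact set of unit vectors in $\V$ and let $0<\varepsilon\leq1$. Then there is a composition $\Phi$ of folds of $\V\oplus\W$ such that
\begin{equation}\label{estimate}
\|\Phi(x,0)-(0,\lambda(x))\|\leq\varepsilon\quad(\forall\,x\in S).
\end{equation}
Consequently, the chain $\pi_w\circ\Phi\circ\iota$ is within $\varepsilon$ of $\lambda$ on $S$. If $\dim\V=n<\infty$, at most $C_n\,\varepsilon^{-n-4}$ folds are needed, where $C_n$ depends only on $n$.
\end{theorem}

\begin{proof}
Put $\theta:=\varepsilon/5$. Let $\{x_1,\ldots,x_M\}$ be a maximal subset of $S$ whose points are at mutual distances at least $\theta$. We first perturb the values $\lambda(x_a)$ so that the inequality in (\ref{semi}) becomes strict. Let
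$$u_a:=\lambda(x_a)+\theta w\quad\mbox{and}\quad y_a:=u_a/\|u_a\|.$$
By the choice of $w$, we have $\|u_a\|^2\geq1+\theta^2$. Thus $y_a$ is the metric projection of $u_a$ onto the unit ball, and so $\|y_a-\lambda(x_a)\|\leq\theta$. Moreover,
$$\|y_a-y_b\|^2=\frac{\|u_a-u_b\|^2-(\|u_a\|-\|u_b\|)^2}{\|u_a\|\,\|u_b\|}\leq\frac{\|x_a-x_b\|^2}{1+\theta^2}.$$
It follows that, for $a\neq b$,
\begin{equation}\label{gap}
\ip{y_a}{y_b}-\ip{x_a}{x_b}=\tfrac12\big(\|x_a-x_b\|^2-\|y_a-y_b\|^2\big)\geq\theta^4/4.
\end{equation}

Now consider the curves
\begin{equation}\label{curves}
z_a(t):=(\cos t\;x_a,\ \sin t\;y_a).
\end{equation}
They have unit speed and lie on the unit sphere of $\V\oplus\W$, so $\ip{z_a'(t)}{z_a(t)}=0$. A direct computation gives
\begin{equation}\label{key}
\ip{z_a'(t)}{z_b(t)}=\sin t\,\cos t\,\big(\ip{y_a}{y_b}-\ip{x_a}{x_b}\big).
\end{equation}
On the interval $[\theta,\frac{\pi}{2}-\theta]$, we have $\sin t\cos t\geq\theta/2$. So, for $s$ and $t$ in this interval and $a\neq b$, (\ref{gap}) and (\ref{key}) yield
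$$\ip{z_a'(t)}{z_b(s)-z_a(t)}\geq\theta^5/8-|s-t|.$$
Proposition \ref{moving}, with $\delta=\theta^5/8$, now provides a composition $\Phi$ of folds such that $\Phi(z_a(\theta))=z_a(\frac{\pi}{2}-\theta)$ for all $a$.

The point $z_a(\theta)$ is within $\theta$ of $(x_a,0)$, and $z_a(\frac{\pi}{2}-\theta)$ is within $2\theta$ of $(0,\lambda(x_a))$. Since $\Phi$ is nonexpansive,
$$\|\Phi(x_a,0)-(0,\lambda(x_a))\|\leq3\theta.$$
Every $x\in S$ is within $\theta$ of some $x_a$. As both $\Phi$ and $\lambda$ are nonexpansive, (\ref{estimate}) follows. The statement about the chain holds because $\pi_w$ is nonexpansive and $\pi_w(0,\lambda(x))=\lambda(x)$.

If $\dim\V=n$, a comparison of areas on the unit sphere gives $M=O(\theta^{1-n})$. The number of folds is at most $M\lceil4\pi\theta^{-5}\rceil=O(\varepsilon^{-n-4})$, with constants that depend only on $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
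Every chain satisfies (\ref{semi}), and so does every map that can be approximated by chains on finite sets. Conversely, let $(\V,\W,\lambda)$ be a semi-FTvN system. If $\lambda$ is linear, it is a chain of length one by Example \ref{isometry}. Suppose it is not, and let $X\subseteq\V$ be compact. At points of norm less than $\varepsilon/2$, any chain is within $\varepsilon$ of $\lambda$. The other points of $X$, when normalized, form a compact set $S$ of unit vectors. Since $X$ is bounded, Theorem \ref{approximation} and positive homogeneity give the result.
\end{proof}

\noindent{\bf Remarks.} Let $p$ be a complete hyperbolic polynomial of degree $m$ on a space of dimension $n$. By \cite{gowda-sossa}, Section 5, its eigenvalue map defines a semi-FTvN system with values in $\R^m$. This map is therefore a limit of chains of width at most $n+m$, whether or not $p$ is isometric in the sense of \cite{bauschke}.

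\subsection{Interpolation}

On a finite set without strongly commuting pairs, no limit is needed.

\begin{theorem}\label{interpolation}
Let $(\V,\W,\lambda)$ be a semi-FTvN system, and let $x_1,\ldots,x_M$ be unit vectors such that $x_a$ and $x_b$ do not strongly commute for any $a\neq b$. Then there is a chain $\Lambda$, with all intermediate spaces equal to $\V\oplus\W$, such that $\Lambda(x_a)=\lambda(x_a)$ for all $a$.
\end{theorem}

\begin{proof}
For $M=1$, take $\Lambda(x)=\|x\|\,\lambda(x_1)$. Let $M\geq2$ and put $v:=\sum_b\big(\lambda(x_b)+\lambda(-x_b)\big)$. By (\ref{semi}) and the hypothesis, $\ip{\lambda(x_a)}{v}>0$ for all $a$. Let $w:=v/\|v\|$, and let $P$ be the orthogonal projection of $\W$ onto $w^\perp$. Then $\|P\lambda(x_a)\|<1$.

For $T\in(\frac{\pi}{4},\frac{\pi}{2})$ close to $\frac{\pi}{2}$, let $y_a$ be the unit vector with $Py_a=P\lambda(x_a)/\sin T$ and $\ip{y_a}{w}>0$. As $T\rightarrow\frac{\pi}{2}$, we have $y_a\rightarrow\lambda(x_a)$. So we may fix $T$ such that $\ip{y_a}{y_b}>\ip{x_a}{x_b}$ for $a\neq b$. Define $z_a(t)$ by (\ref{curves}). Then $\pi_w(z_a(T))=\lambda(x_a)$, and by (\ref{key}), condition (\ref{strict approach}) holds on every compact subinterval of $(0,\frac{\pi}{2})$.

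Given unit vectors $\zeta_a$ near $z_a(\frac{\pi}{4})$, normalize the curves
$$t\mapsto z_a(t)+\frac{T-t}{T-\pi/4}\,\big(\zeta_a-z_a(\tfrac{\pi}{4})\big)\quad(\tfrac{\pi}{4}\leq t\leq T)$$
to have norm one. The resulting curves join $\zeta_a$ to $z_a(T)$. Condition (\ref{strict approach}) is stable under small $C^1$ perturbations. Hence there is a $\theta\in(0,\frac{\pi}{4})$ such that these curves satisfy it whenever $\|\zeta_a-z_a(\frac{\pi}{4})\|\leq\theta$ for all $a$.

By Proposition \ref{moving}, some composition $\Phi_1$ of folds takes every $z_a(\theta)$ to $z_a(\frac{\pi}{4})$. The unit vectors $\zeta_a:=\Phi_1(x_a,0)$ are then within $\theta$ of $z_a(\frac{\pi}{4})$. By the same proposition, some composition $\Phi_2$ of folds takes every $\zeta_a$ to $z_a(T)$. We take $\Lambda:=\pi_w\circ\Phi_2\circ\Phi_1\circ\iota$.
\end{proof}

\section{The semi-FTvN system induced by a proper cone}

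Let $K$ be a proper cone in $\R^n$ with dual $K^*$. By Moreau's decomposition \cite{moreau}, every $x$ can be written uniquely as $x=p-s$, where $(p,s)$ is a complementary pair, that is, $p\in K$, $s\in K^*$, and $\ip{p}{s}=0$. Define
$$\lambda_K(x):=p+s.$$
For $x=p-s$ and $y=p'-s'$, we have
\begin{equation}\label{cone kernel}
\ip{\lambda_K(x)}{\lambda_K(y)}-\ip{x}{y}=2\big(\ip{p}{s'}+\ip{p'}{s}\big)\geq0,
\end{equation}
with equality when $x=y$. Thus $(\R^n,\R^n,\lambda_K)$ is a semi-FTvN system.

A linear transformation $L$ is {\it Lyapunov-like} on $K$ if $\ip{Lp}{s}=0$ for all complementary pairs. These are the transformations that define commutativity relative to the automorphism group of $K$ in \cite{gowda-sossa}. We need a cone with as few of them as possible. Irreducible polyhedral cones have this property \cite{gowda-tao}, and we verify it directly in one case.

\begin{example}\label{cone}
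Let $n\geq3$. Put $\nu_0:=(-1,1,\ldots,1)$ and $\nu_i:=e_i$ (the $i$th coordinate vector) for $1\leq i\leq n$, and let
$$K:=\{x\in\R^n:\ip{\nu_i}{x}\geq0\mbox{ for }i=0,1,\ldots,n\}.$$
This is a proper cone and, as $n\geq3$, each of the $n+1$ inequalities defines a facet. If $L$ is Lyapunov-like, then $L^T\nu_i$ is orthogonal to the $i$th facet, so $\nu_i$ is an eigenvector of $L^T$. Hence $L$ is diagonal. Since no entry of $\nu_0$ vanishes, $L$ is a multiple of the identity.
\end{example}

{\it For the rest of this section, $K$ is the cone of Example \ref{cone} and $\lambda=\lambda_K$.} For $0\leq t\leq1$, let
$$G_t(x,y):=(1-t)\ip{x}{y}+t\,\ip{\lambda(x)}{\lambda(y)}.$$
The next result describes all maps that lie between the identity and $\lambda$.

\begin{proposition}\label{rigid}
Let $\mu$ be a map from $\R^n$ into an inner product space such that
$$\ip{x}{y}\leq\ip{\mu(x)}{\mu(y)}\leq\ip{\lambda(x)}{\lambda(y)}\quad(\forall\,x,y\in\R^n).$$
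Then there is a $t\in[0,1]$ such that $\ip{\mu(x)}{\mu(y)}=G_t(x,y)$ for all $x,y$. If $0<t<1$, the range of $\mu$ spans a space of dimension $2n$.
\end{proposition}

\begin{proof}
Consider a set in which any two elements strongly commute relative to $\lambda$. On this set $\mu$ preserves inner products, and so it agrees with a linear isometry defined on the span. By (\ref{cone kernel}), this applies to $K$, to $-K^*$, and to $\{p,-s,p-s\}$ for each complementary pair $(p,s)$. We obtain linear isometries $A$ and $B$ on $\R^n$ such that, for all complementary pairs,
$$\mu(p-s)=Ap-Bs\quad\mbox{and}\quad\ip{Ap}{Bs}=0.$$
The transformation $L$ defined by $\ip{Lx}{y}=\ip{Ax}{By}$ is therefore Lyapunov-like. By Example \ref{cone}, $L=cI$, and clearly $|c|\leq1$. Consequently,
$$\ip{\mu(p-s)}{\mu(p'-s')}=\ip{p}{p'}+\ip{s}{s'}-c\big(\ip{p}{s'}+\ip{p'}{s}\big),$$
which is $G_t(p-s,p'-s')$ with $t=(1-c)/2$. If $0<t<1$, then $|c|<1$. In this case $\|Ax+By\|^2=\|x\|^2+\|y\|^2+2c\ip{x}{y}$ is positive for $(x,y)\neq0$, so the ranges of $A$ and $B$ together span $2n$ dimensions.
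\end{proof}

In the following theorem, the factors of the chains are arbitrary FTvN systems.

\begin{theorem}\label{lower}
Let $n\geq3$ and let $\lambda$ be as above. Suppose that a sequence of chains from $\R^n$ to $\R^n$ converges pointwise to $\lambda$. Then
\begin{itemize}
\item[$(i)$] their lengths tend to infinity, and
\item[$(ii)$] all but finitely many of them have width at least $2n$.
\end{itemize}
In particular, $\lambda$ is not a chain, even with infinite-dimensional intermediate spaces.
\end{theorem}

\begin{proof}
Let $p:=(0,1,\ldots,1)$. Then $\lambda(p)=p$, $\lambda(p\pm e_1)=p+e_1$, and $\lambda(-\nu_0)=\nu_0$. For a map $\mu$ from $\R^n$ into an inner product space, put
$$d(\mu):=2\mu(p)-\mu(p+e_1)-\mu(p-e_1),$$
$$\tau(\mu):=\tfrac14\|d(\mu)\|^2,\qquad\omega(\mu):=\tfrac12\ip{\mu(-\nu_0)}{d(\mu)}.$$
Both $\tau(\mu)$ and $\omega(\mu)$ are linear combinations of finitely many values of the kernel $\ip{\mu(x)}{\mu(y)}$. They vanish for the identity map and, as $d(\lambda)=-2e_1$, they equal $1$ for $\lambda$. So both equal $t$ when the kernel is $G_t$.

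For a chain (\ref{chain}), write $\Lambda_j:=\mu_j\circ\cdots\circ\mu_1$, with $\Lambda_0$ the identity. By (\ref{ftvn}), the function $h(u):=\ip{\Lambda_{j+1}(-\nu_0)}{\mu_{j+1}(u)}$ is a maximum of linear functionals on $\U_j$, each of norm $\|\nu_0\|=\sqrt n$. Hence
$$2h(\Lambda_j(p))\leq h(\Lambda_j(p+e_1))+h(\Lambda_j(p-e_1))+\sqrt n\,\|d(\Lambda_j)\|.$$
In other words,
\begin{equation}\label{growth}
\omega(\Lambda_{j+1})\leq\sqrt{n\,\tau(\Lambda_j)}.
\end{equation}

Now let $\Lambda^\ell$, $\ell=1,2,\ldots$, be the given chains, and choose any indices $j(\ell)$. The kernels of the maps $\Lambda^\ell_{j(\ell)}$ are uniformly bounded and equi-Lipschitz on bounded sets. So every subsequence has a further subsequence that converges pointwise. The limit is positive semidefinite, and thus it is the kernel of a map into a Hilbert space. It lies between $G_0$ and $G_1$, because inner products do not decrease along a chain. By Proposition \ref{rigid}, {\it every such limit is some $G_t$}. Applying this to the indices $j(\ell)+1$ and using (\ref{growth}), we get
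\begin{equation}\label{no jump}
\tau\big(\Lambda^\ell_{j(\ell)}\big)\rightarrow0\quad\Longrightarrow\quad\tau\big(\Lambda^\ell_{j(\ell)+1}\big)\rightarrow0,
\end{equation}
provided that $j(\ell)$ is less than the length of $\Lambda^\ell$.

$(i)$ If the lengths do not tend to infinity, we may assume that they all equal $k$. Since $\tau(\Lambda^\ell_0)=0$, $k$ applications of (\ref{no jump}) give $\tau(\Lambda^\ell)\rightarrow0$. But $\tau(\Lambda^\ell)\rightarrow\tau(\lambda)=1$.

$(ii)$ If the assertion fails, we may assume that all widths are less than $2n$. Let $j(\ell)$ be the last index $j$ with $\tau(\Lambda^\ell_j)<\frac12$. For large $\ell$, it is less than the length of $\Lambda^\ell$. Any limit $G_t$ of the corresponding kernels has $t\leq\frac12$, and all its Gram matrices of order $2n$ are singular. By Proposition \ref{rigid}, $t=0$. Now (\ref{no jump}) contradicts the inequality $\tau(\Lambda^\ell_{j(\ell)+1})\geq\frac12$.
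\end{proof}

\noindent{\bf Remarks.} Section 5 of \cite{gowda-sossa} leaves open whether the functions $x\mapsto\ip{\lambda(c)}{\lambda(x)}$ are sublinear in every semi-FTvN system. Since $\omega(\lambda)>0$, this fails for the present $\lambda$ with $c=-\nu_0$.

\section{Nonexpansive maps and GroupSort networks}

In this section, all norms of vectors are Euclidean. Split the coordinates of $\R^N$ into consecutive blocks, the first of which has at least two entries. The corresponding {\it GroupSort activation} $\sigma:\R^N\rightarrow\R^N$ puts the entries of each block in decreasing order. When the blocks have size two, it is also known as MaxMin.

\begin{definition}
A GroupSort network of width $N$ from $\R^n$ to $\R^m$ is a map
$$L_k\circ\sigma\circ L_{k-1}\circ\cdots\circ\sigma\circ L_0,$$
where $L_0:\R^n\rightarrow\R^N$, $L_1,\ldots,L_{k-1}:\R^N\rightarrow\R^N$, and $L_k:\R^N\rightarrow\R^m$ are affine maps whose linear parts have spectral norm at most one. The network is orthogonal if $L_0,\ldots,L_{k-1}$ are isometries and the linear part of $L_k$ has orthonormal rows.
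\end{definition}

Every such network is nonexpansive. We now prove a converse.

\subsection{Universal approximation}

\begin{theorem}\label{network}
Let $X\subseteq\R^n$ be compact and let $f:X\rightarrow\R^m$ be nonexpansive. For any $N\geq n+m+1$ and any GroupSort activation on $\R^N$, the map $f$ is a uniform limit on $X$ of orthogonal GroupSort networks of width $N$.
\end{theorem}

\begin{proof}
For a small $\theta>0$, choose distinct points $x_1,\ldots,x_M$ of $X$ such that every point of $X$ is within $\theta$ of one of them. Put
$$y_a:=(1-\theta)f(x_a)\quad\mbox{and}\quad q_a:=\|x_a\|^2-\|y_a\|^2.$$
In $\R^n\oplus\R^m\oplus\R$, consider the curves
$$z_a(t):=\Big(\cos t\;x_a,\ \ \sin t\;y_a,\ \ \theta q_a+\frac{\sin^2t}{4\theta}\Big)\qquad\big(\theta\leq t\leq\tfrac{\pi}{2}-\theta\big).$$
For $a\neq b$,
\begin{align*}
\ip{z_a'(t)}{z_b(t)-z_a(t)}&=\sin t\,\cos t\,\Big(\ip{y_a}{y_b-y_a}-\ip{x_a}{x_b-x_a}+\frac{q_b-q_a}{2}\Big)\\
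&=\tfrac12\sin t\,\cos t\,\big(\|x_b-x_a\|^2-\|y_b-y_a\|^2\big)>0.
\end{align*}
By Proposition \ref{moving}, some composition $\Phi$ of affine folds takes every $z_a(\theta)$ to $z_a(\frac{\pi}{2}-\theta)$. Let $P$ denote the projection onto the summand $\R^m$. With constants that depend only on bounds for $X$ and $f(X)$, we have
$$z_a(\theta)=(x_a,0,0)+O(\theta)\quad\mbox{and}\quad Pz_a(\tfrac{\pi}{2}-\theta)=f(x_a)+O(\theta).$$
Since $\Phi$, $P$, and $f$ are nonexpansive, $P\Phi(x,0,0)=f(x)+O(\theta)$ uniformly on $X$.

It remains to express $\Phi$ through $\sigma$. By adding zero coordinates, we may regard the affine folds as acting on $\R^N$. Each of them is conjugate, by an affine isometry, to the fold
$$F(u):=\big(\max\{u_1,u_2\},\,\min\{u_1,u_2\},\,u_3,\ldots,u_N\big).$$
Let $v:=R\,(N-1,N-1,N-2,\ldots,1)$. On any given bounded set, $F(u)=\sigma(u+v)-v$ once $R$ is large enough. Thus, on $X$, the map $x\mapsto P\Phi(x,0,0)$ agrees with an orthogonal GroupSort network of width $N$.
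\end{proof}

\subsection{The least width}

The above proof uses one more coordinate than the proof of Theorem \ref{approximation}. We show that this coordinate is needed. Our example consists of two simplices with flaps, joined along a facet.

\begin{example}\label{bipyramid}
Let $n\geq2$, and let $H_0$ be an $(n-1)$-simplex in $e_n^\perp$ with $0$ in its relative interior. Put
$$S_0:=\conv(H_0\cup\{-e_n\}),\quad S_1:=\conv(H_0\cup\{e_n\}),\quad g_0:=0,\quad g_1:=\tfrac14e_n.$$
Let $p_i$ be the barycenter of $S_i$. For a facet $H$ of $S_i$, let $\nu_H$ be the outer unit normal of $S_i$ at $H$. For $i=0,1$, let $\Gamma_i\subseteq\R^n\times\R^n$ consist of
\begin{itemize}
\item the point $\xi_i:=(p_i,g_i)$,
\item the points $(v,g_i)$, where $v$ is a vertex of $S_i$, and
\item the points $(v,g_i+\frac14\nu_H)$, where $H$ is a facet of $S_i$ and $v$ is a vertex of $H$.
\end{itemize}
Let $\Gamma:=\Gamma_0\cup\Gamma_1$. The bipyramid $S_0\cup S_1$ is convex. Consider the convex function that equals $\frac14\max\{\ip{p}{e_n},0\}$ on the bipyramid and $+\infty$ elsewhere. The set $\Gamma$ lies in the graph of its subdifferential. Hence, for $\xi=(p,q)$ and $\xi'=(p',q')$ in $\Gamma$,
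$$\kappa(\xi,\xi'):=\ip{p-p'}{q-q'}\geq0.$$
Writing $x(\xi):=p+q$ and $y(\xi):=p-q$, we have
$$\|x(\xi)-x(\xi')\|^2-\|y(\xi)-y(\xi')\|^2=4\kappa(\xi,\xi').$$
So $f(x(\xi)):=y(\xi)$ is a well-defined nonexpansive map on the finite set $X:=x(\Gamma)$. By Kirszbraun's theorem, it extends to a nonexpansive map from $\R^n$ to $\R^n$.
\end{example}

We call a pair in $\Gamma$ {\it tight} if $\kappa$ vanishes on it, and we record three properties of $\Gamma$.

\begin{itemize}
\item[(P1)] Any two points of $\Gamma$ are joined by a path of tight pairs. Indeed, points that share their first or their second component form a tight pair.
\item[(P2)] There are three points in $\Gamma_0$, no two of which form a tight pair. Take $\xi_0$, $(v,\frac14\nu_H)$, and $(v',\frac14\nu_{H'})$, where $v\in H$ and $v'\in H'\setminus H$.
\item[(P3)] The points $\xi_0$ and $\xi_1$ are interior to $\conv\Gamma$. To see this, suppose that $\ip{\alpha}{p}+\ip{\beta}{q}$ attains its maximum over $\Gamma$ at $\xi_i$. Comparison with the points $(v,g_i)$ gives $\alpha=0$. Then $\ip{\beta}{\nu_H}\leq0$ for all facets $H$ of $S_i$, and so $\beta=0$.
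\end{itemize}

We say that a map $\mu:\Gamma\rightarrow\R^{2n}$ is {\it intermediate} if
$$\|y(\xi)-y(\xi')\|\leq\|\mu(\xi)-\mu(\xi')\|\leq\|x(\xi)-x(\xi')\|\quad(\forall\,\xi,\xi'\in\Gamma).$$

\begin{proposition}\label{affine rigid}
For every intermediate map $\mu$, there is a number $c\in[-1,1]$ such that
\begin{equation}\label{distance}
\|\mu(\xi)-\mu(\xi')\|^2=\|p-p'\|^2+\|q-q'\|^2+2c\,\kappa(\xi,\xi')
\end{equation}
for all $\xi=(p,q)$ and $\xi'=(p',q')$ in $\Gamma_0$. If $|c|\leq\frac12$, then (\ref{distance}) holds on all of $\Gamma$, and $\conv\mu(\Gamma)$ contains the balls of radius $2r$ around $\mu(\xi_0)$ and $\mu(\xi_1)$. Here $r>0$ does not depend on $\mu$.
\end{proposition}

\begin{proof}
On a subset of $\Gamma$ in which all pairs are tight, $\mu$ is an affine isometry in the variable $p+q$. We apply this to three kinds of subsets.

First, the points with second component $g_i$ give a linear isometry $A_i:\R^n\rightarrow\R^{2n}$ with $\mu(p,g_i)-\mu(p',g_i)=A_i(p-p')$. Second, for a vertex $v$, the points with first component $v$ give a linear isometry $B_v:\R^n\rightarrow\R^{2n}$ with $\mu(v,q)-\mu(v,q')=B_v(q-q')$. Third, for a facet $H$ of $S_i$, take the points $(v,g_i)$ and $(v,g_i+\frac14\nu_H)$ with $v\in H$. They correspond to the vertices of a right prism. It follows that $b_H:=B_v\nu_H$ does not depend on the vertex $v$ of $H$, and that $b_H\perp A_i(H-H)$. The prism over $H_0$ also shows that $A_0=A_1$ on $e_n^\perp$.

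As $n\geq2$, any two facets of $S_i$ share a vertex. So, for the facets of $S_i$, the vectors $b_H$ have the same Gram matrix as the normals $\nu_H$, and a single linear isometry takes each $\nu_H$ to $b_H$. It coincides with $B_v$ for every vertex $v$ of $S_i$, because the normals of the facets through $v$ span $\R^n$. Since $S_0$ and $S_1$ share a vertex, all the $B_v$ equal one isometry $B$.

Each of the $n+1$ normals of $S_i$ is an eigenvector of $A_i^TB$, and any $n$ of them are linearly independent. Hence $A_i^TB=c_iI$ with $|c_i|\leq1$. As $A_0=A_1$ on $e_n^\perp\neq\{0\}$, we get $c_0=c_1=:c$. The sets $\Gamma_0$ and $\Gamma_1$ share the points $(v,0)$, where $v$ is a vertex of $H_0$. So, after a translation of $\mu$,
$$\mu(p,q)=A_ip+Bq\quad\mbox{on }\Gamma_i\quad(i=0,1).$$
This proves (\ref{distance}) on $\Gamma_0$.

Now let $|c|\leq\frac12$. The maps $E_i:=(A_i-cB)/\sqrt{1-c^2}$ are isometries onto the $n$-dimensional space $B(\R^n)^\perp$, and they agree on $e_n^\perp$. Thus $E_1e_n=\pm E_0e_n$. With the minus sign, the vector
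$$\mu(e_n,g_1)-\mu(-e_n,g_0)=\big(2c+\tfrac14\big)Be_n$$
would have norm at most $\frac54$. This is impossible, as $\|y(e_n,g_1)-y(-e_n,g_0)\|=\frac74$. Hence $A_0=A_1$, and (\ref{distance}) holds on $\Gamma$. Finally, the linear map $(p,q)\mapsto A_0p+Bq$ of $\R^{2n}$ has singular values $\sqrt{1\pm c}\geq1/\sqrt2$. So the statement about the balls follows from (P3).
\end{proof}

\begin{theorem}\label{least width}
Let $n\geq2$, and let $X$ and $f$ be as in Example \ref{bipyramid}. Then $f$ is not a limit on $X$ of GroupSort networks of width at most $2n$, orthogonal or not. Thus, for $n=m\geq2$, the width $n+m+1$ in Theorem \ref{network} is the least possible.
\end{theorem}

\begin{proof}
A GroupSort activation can be computed by a fixed sequence of compare-and-exchange steps, and each such step is a fold. By padding with zero coordinates, we can therefore write a network of width at most $2n$ as the inclusion $\R^n\rightarrow\R^{2n}$ followed by finitely many steps. Each step is either a fold or a nonexpansive affine map of $\R^{2n}$.

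Suppose that a sequence of such networks converges to $f$ on $X$. For each network, let $\mu_0,\ldots,\mu_k:\Gamma\rightarrow\R^{2n}$ give the successive positions of the points, so that $\mu_0=(x,0)$ and $\mu_k=(y,0)+o(1)$. Here and below, $o(1)$ tends to zero along the sequence, uniformly in the step $j$. Let $D_j(\xi,\xi')\geq0$ be the drop in the squared distance of a pair at step $j$. For a tight pair, $\sum_jD_j(\xi,\xi')=o(1)$.

Each $\mu_j$ satisfies the inequalities that define an intermediate map, up to an error $o(1)$. By compactness (modulo translations), $\mu_j$ is within $o(1)$ of an intermediate map. Let $c_j$ be the parameter of that map in Proposition \ref{affine rigid}. We may take $c_0=1$ and $c_k=-1$.

Consider an affine step with linear part $L$. Then $D_j(\xi,\xi')$ is the value of the positive semidefinite form $I-L^TL$ at $\mu_{j-1}(\xi)-\mu_{j-1}(\xi')$. By (P1) and the Cauchy-Schwarz inequality, it is at most $|\Gamma|$ times the sum of $D_j$ over the tight pairs. Hence, for every pair,
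\begin{equation}\label{affine steps}
\sum_{j\ \mathrm{affine}}D_j(\xi,\xi')=o(1).
\end{equation}
At a fold, two of the three points in (P2) lie on the same closed side of the hyperplane, and their distance does not change. In both cases, (\ref{distance}) gives $c_j-c_{j-1}=o(1)$. Consequently, there are indices $j_0<j_1$ such that
$$c_{j_0}=\tfrac12+o(1),\qquad c_{j_1}=-\tfrac12+o(1),\qquad|c_j|\leq\tfrac12\quad(j_0\leq j\leq j_1).$$
In this range, (\ref{distance}) applies on all of $\Gamma$. So $D_j(\xi,\xi')=o(1)$ for every pair and all $j_0<j\leq j_1$, and
\begin{equation}\label{total drop}
\sum_{j_0<j\leq j_1}D_j(\xi_0,\xi_1)=2\kappa(\xi_0,\xi_1)+o(1).
\end{equation}
Note that $\kappa(\xi_0,\xi_1)=\frac14\ip{p_1-p_0}{e_n}>0$.

Suppose that the hyperplane of a fold in this range strictly separates $\mu_{j-1}(\xi_0)$ from $\mu_{j-1}(\xi_1)$. By the last part of Proposition \ref{affine rigid}, $\mu_{j-1}(\Gamma)$ then has points on both sides at distance at least $2r-o(1)$ from the hyperplane. Far enough along the sequence, their squared distance would drop by at least $4r^2$, contrary to $D_j=o(1)$. So $D_j(\xi_0,\xi_1)=0$ at every fold in this range. But then (\ref{total drop}) contradicts (\ref{affine steps}).
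\end{proof}

\gap

\noindent{\bf Concluding remarks.} We have shown that semi-FTvN systems are exactly the limits of compositions of FTvN systems, and that folds of $\V\oplus\W$ suffice for all factors but the first and the last. The affine version gives universal approximation by GroupSort networks under spectral norm constraints. Our widths are proved to be optimal only when the two dimensions are equal, with $n\geq3$ for chains and $n\geq2$ for networks. We have not determined the least width in the other cases, which include real-valued networks, nor the best exponent in the bound on the length.

\end{document}
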